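# Existence of central subspaces for tensor time series

Claude

*Autonomous unpublished manuscript*

**Keywords:** Central subspace; Dimension reduction; Factor model; Granger causality; Mixing; Tensor time series

## Abstract

The mode-$k$ central subspace of a stationary tensor time series is the smallest reduction of mode $k$ that keeps all the information in the infinite past about the next observation. Two questions are studied: whether it exists, and whether the reductions of different modes can be applied together. With finitely many lags, a positive density answers both in the affirmative. With the infinite past, both answers are shown to be negative, even for 1-dependent factor models with independent Gaussian innovations. Every mode can have a one-dimensional central subspace while the past of the resulting core is independent of the next observation. Both answers are affirmative if the series is $\beta$-mixing and each observation has a positive density given all the others. Neither condition can be relaxed in the natural way. Positivity given only the past is not enough, and $\beta$-mixing cannot be replaced by $\rho$-mixing at any prescribed positive rate. The same results hold for central mean subspaces.

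## 1. Introduction

A tensor time series has many entries at each time point, so its analysis usually begins by reducing the dimension of each mode. Factor models do this by finding the directions of the current observation that can be predicted. Wang et al. (2019) and Chen et al. (2022) use autocovariances for this purpose. Lee and Zhang (2024), extending Lee and Shao (2018), use the cumulative tensor martingale difference divergence (CTMDD), which also detects nonlinear mean dependence.

A complementary problem is to find the directions of the past that are needed for prediction. For this problem, Lee and Zhang (2024) defined the mode-$k$ tensor time series central subspace and central mean subspace, and related them to the loading spaces on the assumption that they exist. Their definitions differ from those of Park et al. (2009, 2010) in two respects. Each mode is reduced separately, and the conditioning is on the entire past. This raises two questions. Do these subspaces exist? If they do, can all modes be reduced at once?

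In finite dimensions both questions have a standard answer. If the predictor has a positive density, then the intersection of two sufficient subspaces is sufficient; see Cook (1998) and Yin et al. (2008) for regression, Li et al. (2010) for array-valued predictors, and Park et al. (2010) for a fixed number of lags. One would expect the same for an infinite past, at least under weak dependence.

The closest work on infinite pasts is that of Eichler (2012) on Granger causality. He obtains the intersection property for coordinate subspaces by assuming a positive conditional density and a conditional mixing property. The latter is an exchange of intersection and supremum of $\sigma$-fields, which is known to be delicate (von Weizsäcker, 1983). In filtering theory, this exchange fails for the parity chain of Blackwell (1957) and Kaijser (1975). It holds under $\beta$-mixing and nondegeneracy (van Handel, 2009; Tong and van Handel, 2014), and it can fail under nondegeneracy when the signal only has a trivial tail (van Handel, 2012). These filtering results do not treat central subspaces, and failure of the exchange does not by itself prevent a central subspace from existing.

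In this article, we answer both questions.

1. We give a 1-dependent one-factor model with independent Gaussian innovations in which the mode-1 central subspace does not exist. The loading spaces of this model are recovered by the CTMDD.
2. We show that the mode-wise central subspaces exist and can be combined if the series is $\beta$-mixing and each observation has a positive density given both its past and its future. This part builds on the filtering results above.
3. We construct a series that has this two-sided positivity and is $\rho$-mixing at any prescribed rate, yet has no central subspace. Hence the type of mixing matters, and no rate of $\rho$-mixing can make up for it.
4. We determine which collections of modes can be jointly reducible when all mode-wise central subspaces exist. Apart from the trivial restrictions, every pattern occurs.

Section 2 fixes the notation and reviews the definitions. Section 3 contains the main results, and Section 4 gives their consequences for mode-wise reduction and Granger causality. Section 5 concludes. All results concern population quantities with fixed dimensions, and the proofs are in Appendix A.

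## 2. Preparation

### 2.1. Notations

Let $\mathbb V=\mathbb R^{r_1\times\cdots\times r_m}$ carry the Frobenius inner product, and let $\gamma$ be the standard Gaussian law on $\mathbb V$. The orthogonal projection on a subspace $S$ is $\mathbf P_S$, and $e_1,e_2,\dots$ are standard basis vectors. For a subspace $V\subseteq\mathbb R^{r_k}$, let $V^{[k]}$ be the space of tensors whose mode-$k$ fibers lie in $V$. Thus $V_1\otimes\cdots\otimes V_m=\bigcap_kV_k^{[k]}$. A fair sign is a uniform variable on $\{-1,1\}$. For measures, $\mu\sim\nu$ means that they have the same null sets.

Throughout, $\{\mathcal X_t\}_{t\in\mathbb Z}$ is a strictly stationary and integrable series in $\mathbb V$. Its law is $P$, and $P_J$ is the law of $(\mathcal X_t)_{t\in J}$. We write
$$\mathcal F_t=\sigma(\mathcal X_s:s\le t),\qquad \mathcal F_t^S=\sigma(\mathbf P_S\mathcal X_s:s\le t).$$
Inclusions and intersections of $\sigma$-fields are understood modulo null sets.

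Let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{corr}(f,g)|$ over square-integrable $f$ and $g$ that are measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. The mixing coefficients are
$$\beta(n)=\sup_A\left|P_{\{t\le0\}\cup\{t\ge n\}}(A)-(P_{\le0}\otimes P_{\ge n})(A)\right|,\qquad \rho(n)=\rho\{\mathcal F_0,\sigma(\mathcal X_t:t\ge n)\}.$$
If either coefficient tends to zero, then the series is strongly mixing and its tail $\bigcap_n\mathcal F_{-n}$ is trivial. We use the following result of Csáki and Fischer (1963); see Bradley (2005, Section 5).

**Lemma 2.1.** *If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.*

### 2.2. Tensor time series central subspaces

**Definition 2.1.** A subspace $S\subseteq\mathbb V$ is *sufficient* if $\mathcal X_1\perp\!\!\!\perp\mathcal F_0\mid\mathcal F_0^S$. It is *mean sufficient* if $\mathbb E(\mathcal X_1\mid\mathcal F_0)$ is $\mathcal F_0^S$-measurable. The *mode-$k$ central subspace* is the smallest $V\subseteq\mathbb R^{r_k}$ for which $V^{[k]}$ is sufficient, provided that a smallest one exists. The *mode-$k$ central mean subspace* is defined in the same way from mean sufficiency.

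These are Definitions 3.1 and 3.2 of Lee and Zhang (2024), with $V=\mathbb R^{r_k}$ allowed. They state mean sufficiency as a conditional independence, which is equivalent to the form above (Cook and Li, 2002). As usual, existence means that one sufficient $V$ is contained in all the others.

## 3. Existence of central subspaces

We begin with an example that shows the obstruction. We then give conditions that remove it, and show that these conditions are sharp.

### 3.1. A factor model without a central subspace

**Example 3.1.** Let $r_1\ge3$ and $\theta>0$, and put
$$\mathcal U=e_1\otimes e_1\otimes\cdots\otimes e_1,\qquad \mathcal B=\theta\, e_2\otimes e_1\otimes\cdots\otimes e_1 .$$
Let $\mathcal E_t$ be i.i.d. with law $\gamma$, let $Y_t=\langle\mathcal U,\mathcal E_t\rangle$, and let $Z_0$ be an independent fair sign. For all $t\in\mathbb Z$, define
$$\mathcal X_t=Z_t\mathcal B+\mathcal E_t,\qquad Z_{t+1}=Z_t\,\mathrm{sign}(Y_t).\tag{1}$$
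The factor changes sign whenever the first entry of $\mathcal X_t$ is negative.

The $Z_t$ are i.i.d., and the series is 1-dependent white noise. Given $\mathcal F_{t-1}$, the observation $\mathcal X_t$ is Gaussian with mean $Z_t\mathcal B$ and identity covariance. Hence (1) is a conditional mean factor model of Lee and Zhang (2024) with a single factor.

By Theorem 3.2 below, $V^{[1]}$ is sufficient, or mean sufficient, exactly when
$$e_1\in V\quad\text{and}\quad V\not\perp e_2 .$$
Both $\mathrm{span}(e_1,e_2)$ and $\mathrm{span}(e_1,e_2+e_3)$ qualify, but their intersection does not. Therefore neither the mode-1 central subspace nor the mode-1 central mean subspace exists.

The reason is simple. The past of $Y_t$ determines the path of the factor up to one global sign. Any direction that is not orthogonal to $\mathcal B$ reveals this sign after infinitely many observations, so no particular direction is needed.

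**Remark 3.1.** With $h$ lags, Bayes' formula gives
$$\mathbb E(\mathcal X_1\mid\mathcal X_0,\dots,\mathcal X_{1-h})=\tanh\Big\{\sum_{t=1-h}^0\langle\mathcal B,\mathcal X_t\rangle\prod_{s=t}^0\mathrm{sign}(Y_s)\Big\}\,\mathcal B .$$
Every finite-lag predictor thus uses the exact direction $\mathcal B$, and the ambiguity appears only in the limit. Take $h=1$ and apply Proposition 3.1 of Lee and Zhang (2024). It follows that the CTMDD spans the loading spaces of (1) with any positive number of lags.

**Remark 3.2.** The discontinuity in (1) is not the cause. Let $\vartheta_t=\vartheta_{t-1}+Y_t$ modulo $2\pi$, with $\vartheta_0$ uniform and independent of $\{\mathcal E_t\}$. Take $Z_t=\cos\vartheta_{t-1}$. The chain $\vartheta_t$ is uniformly ergodic, so the series is geometrically $\beta$-mixing. If $\mathcal U\in S$ and $b=\mathbf P_S\mathcal B\ne0$, the ergodic theorem gives
$$\frac1n\sum_{t=1-n}^0e^{i(\vartheta_0-\vartheta_{t-1})}\langle b,\mathcal X_t\rangle\to\tfrac12\|b\|^2e^{i\vartheta_0}.$$
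The left side is $\mathcal F_0^S$-measurable, so $S$ is sufficient. However, $\mathrm{span}(e_1)^{[1]}$ is not mean sufficient, because $\vartheta_0$ is independent of $\{\mathcal E_t\}$. Again the mode-1 central subspace does not exist.

### 3.2. Conditions for existence

**Condition 3.1.** Given $(\mathcal X_t)_{t<0}$, the observation $\mathcal X_0$ has an almost everywhere positive Lebesgue density. Equivalently, $P_{\le0}\sim P_{<0}\otimes\gamma$.

**Condition 3.2.** Given $(\mathcal X_t)_{t\ne0}$, the observation $\mathcal X_0$ has an almost everywhere positive Lebesgue density. Equivalently, $P\sim P_{\mathbb Z\setminus\{0\}}\otimes\gamma$.

**Condition 3.3.** The series is $\beta$-mixing, that is, $\beta(n)\to0$.

Condition 3.1 is the direct analog of the finite-dimensional assumption. Condition 3.2 implies it, by taking marginals. Example 3.1 violates Condition 3.2, since the past and the future together determine the sign of $Y_0$. Condition 3.1 still gives a partial result.

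**Proposition 3.1.** *Suppose that Condition 3.1 holds and the tail is trivial.*

1. *If $\{0\}$ is not sufficient, then all sufficient subspaces have a nonzero tensor in common.*
2. *The mode-$k$ central subspace exists whenever $r_k\le2$.*

*Both statements also hold for mean sufficiency.*

Hence the requirement $r_1\ge3$ in Example 3.1 is the smallest possible. In general dimensions we have the following result.

**Theorem 3.1.** *Under Conditions 3.2 and 3.3, the following hold.*

1. *For all subspaces $S$ and $S'$, we have $\mathcal F_0^S\cap\mathcal F_0^{S'}=\mathcal F_0^{S\cap S'}$.*
2. *There is a smallest sufficient subspace of $\mathbb V$, and the mode-$k$ central subspace $V_k$ exists for every $k$.*
3. *A product $V_1'\otimes\cdots\otimes V_m'$ is sufficient if and only if $V_k'\supseteq V_k$ for every $k$. In particular, $V_1\otimes\cdots\otimes V_m$ is sufficient.*

*Statements 2 and 3 also hold for mean sufficiency and the central mean subspaces.*

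No mixing rate and no Markov property are required. The conditions are easy to check when the noise does not feed back into the factors.

**Corollary 3.1.** *Let $\mathcal X_t=\mathcal S_t+\mathcal N_t$, where $\{\mathcal S_t\}$ is stationary and $\beta$-mixing. Suppose that $\{\mathcal N_t\}$ is i.i.d., is independent of $\{\mathcal S_t\}$, and has an almost everywhere positive density. Then the conclusions of Theorem 3.1 hold.*

Causal ARMA factors with absolutely continuous innovations are $\beta$-mixing (Mokkadem, 1988). Corollary 3.1 therefore covers the three simulation designs in Section 4 of Lee and Zhang (2024), including those with all-pass factors.

**Remark 3.3.** The proof of Theorem 3.1 has two ingredients. Lemma A.1 is a version, for linear subspaces, of the argument of Eichler (2012). Lemma A.3 establishes the exchange of $\sigma$-fields that he assumes. It is a version of the conditional ergodicity principle of van Handel (2009) and Tong and van Handel (2014), and we include a short direct proof.

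### 3.3. Sharpness of the conditions

The next theorem is our main result. It gives two series for which all sufficient subspaces can be listed. Each series narrowly misses one of the two conditions of Theorem 3.1.

**Theorem 3.2.** *Let $\mathcal U\in\mathbb V$ have unit norm, and let $\mathcal B_1,\dots,\mathcal B_L$, $L\ge1$, be nonzero tensors orthogonal to $\mathcal U$. Let $\delta_2,\delta_3,\dots$ be any positive numbers. There are two stationary series of the form*
$$\mathcal X_t=\sum_{l=1}^LZ_{l,t}\mathcal B_l+\mathcal E_t\tag{2}$$
*with the following properties.*

1. *In both series, the $Z_{l,t}$ are i.i.d. fair signs and $Z_{l,t}$ is $\mathcal F_{t-1}$-measurable. The innovation $\mathcal E_t$ has law $\gamma$ and is independent of $\mathcal F_{t-1}$.*
2. *In both series, a subspace $S$ is sufficient if and only if it is mean sufficient, and this holds if and only if*
$$\mathcal U\in S\quad\text{and}\quad\mathbf P_S\mathcal B_l\ne0\ \text{ for every }l.\tag{3}$$
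*Moreover, $\mathcal X_1$ is independent of $\mathcal F_0^{\mathrm{span}(\mathcal U)}$.*
3. *The first series is 1-dependent and satisfies Condition 3.1.*
4. *The second series satisfies Condition 3.2, and $\rho(n)\le\delta_n$ for every $n\ge2$.*

For $L=1$ the first series is (1). With $\mathcal U$ and $\mathcal B$ as in Example 3.1, neither series has a mode-1 central subspace or central mean subspace. Thus, in Theorem 3.1, Condition 3.2 cannot be weakened to Condition 3.1, even under 1-dependence. Likewise, Condition 3.3 cannot be replaced by $\rho$-mixing or strong mixing at any prescribed positive rate.

**Remark 3.4.** The first series attaches noisy readings of the hidden state to the parity chain of Blackwell and Kaijser; see Chigansky and van Handel (2010, Example 3.3) for that chain. In it, one altered observation reverses all later factors, which is why Condition 3.2 fails.

The second series needs a different mechanism. It passes the sign along a random tree in which every time point has finitely many descendants, so a local change has only a finite effect. Each edge of the tree is masked by an inner product modulo 2, which makes the past and the future almost uncorrelated. The correlation bound for the mask is the Hadamard matrix estimate known as Lindsey's lemma. An earlier example in which $\rho$-mixing coexists with exact long-range constraints is due to Bradley (1986).

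## 4. Consequences

### 4.1. Reducing several modes together

Suppose that the mode-wise central subspaces $V_1,\dots,V_m$ all exist. Call a set $I\subseteq\{1,\dots,m\}$ *reducible* if $\bigcap_{k\in I}V_k^{[k]}$ is sufficient. Singletons are reducible, and so are subsets of reducible sets. Under Conditions 3.2 and 3.3, every set is reducible. Without them, there is no further restriction.

**Corollary 4.1.** *Let $m\ge2$ and $r_k\ge2$ for all $k$. Let $\Delta$ be a family of subsets of $\{1,\dots,m\}$ that contains all singletons, is closed under taking subsets, and does not contain $\{1,\dots,m\}$. Each of the two series in Theorem 3.2 can be chosen so that:*

1. *for every $k$, the mode-$k$ central subspace and central mean subspace exist and equal $\mathrm{span}(e_1)$;*
2. *the reducible sets are exactly the members of $\Delta$;*
3. *the past of the core, obtained by reducing all modes, is independent of the next observation;*
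4. *the ratio $\mathbb E\|\mathbb E(\mathcal X_1\mid\mathcal F_0)\|^2/\mathbb E\|\mathcal X_1\|^2$ is as close to one as desired.*

**Example 4.1.** For a matrix series, let $\mathcal U=e_1e_1^\top$ and $\mathcal B=\theta(e_1e_2^\top+e_2e_1^\top)$ in (1). The past of the first row gives the optimal forecast, and so does the past of the first column. Each is the unique smallest reduction of its mode. The past of their common entry gives no information about the next observation.

### 4.2. Granger causality

**Example 4.2.** Take $\mathbb V=\mathbb R^3$, $\mathcal U=e_1$, $L=1$ and $\mathcal B_1=e_2+e_3$ in Theorem 3.2. Removing the second component from the past changes no forecast. The same is true of the third component. Removing both destroys all predictability. Pairwise Granger non-causality therefore does not imply joint non-causality, even for a 1-dependent series with Gaussian conditional laws.

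It follows that the conditional mixing assumption of Eichler (2012) cannot be replaced by any of the usual unconditional mixing assumptions that follow from 1-dependence. On the other hand, Lemmas A.2 and A.3 show that it holds under Conditions 3.2 and 3.3.

## 5. Conclusion

The loading spaces of a conditional mean factor model are always well defined, but the central subspaces based on the infinite past need not be. When they exist, they need not be usable together. Two-sided positivity and $\beta$-mixing remove both difficulties, and Theorem 3.2 shows that the natural weakening of either condition brings them back.

In our counterexamples, future factors depend on current innovations. We do not know whether $\beta$-mixing can be weakened in Corollary 3.1, where the noise is independent of the whole signal.

## Appendix A. Proofs

Let $\mathcal P$ be the $\sigma$-field generated by the variables $P(\mathcal X_1\in A\mid\mathcal F_0)$, with $A$ Borel. Then $S$ is sufficient if and only if $\mathcal P\subseteq\mathcal F_0^S$. For mean sufficiency, let $\mathcal P$ be generated by $\mathbb E(\mathcal X_1\mid\mathcal F_0)$ instead. Sections A.1 and A.2 apply to both choices. Define
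$$\mathcal T^S=\bigcap_{n\ge1}\big(\mathcal F_0^S\vee\mathcal F_{-n}\big).$$
Then $\mathcal T^S\supseteq\mathcal F_0^S$, and $\mathcal T^{\{0\}}$ is the tail.

### A.1. Proof of Proposition 3.1

**Lemma A.1.** *Under Condition 3.1, $\mathcal T^S\cap\mathcal T^{S'}=\mathcal T^{S\cap S'}$.*

*Proof.* Choose a basis of $\mathbb V$ that contains bases of $S\cap S'$, $S$ and $S'$. Use the inner products with its elements as coordinates. Let $\gamma'\sim\gamma$ be the law under which these coordinates are i.i.d. standard normal. Iterating Condition 3.1 gives
$$P_{\le0}\sim P_{\le-n}\otimes(\gamma')^{\otimes n}.$$
Under the measure on the right, $\mathcal F_0^S\vee\mathcal F_{-n}$ and $\mathcal F_0^{S'}\vee\mathcal F_{-n}$ are conditionally independent given $\mathcal F_0^{S\cap S'}\vee\mathcal F_{-n}$. An event in both of the first two $\sigma$-fields is conditionally independent of itself, and so belongs to the third. The two measures have the same null sets, so this also holds under $P$. Intersecting over $n$ gives one inclusion, and the other is obvious. ∎

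By Lemma A.1, the subspaces $S$ with $\mathcal P\subseteq\mathcal T^S$ are closed under intersection. They include $\mathbb V$, so one of least dimension, say $S_*$, is contained in all of them. In particular, every sufficient subspace contains $S_*$. If $S_*=\{0\}$, then $\mathcal P$ lies in the trivial tail and $\{0\}$ is sufficient. This proves statement 1.

For statement 2, we may assume $S_*\ne\{0\}$. Let $V_*\ne\{0\}$ be the span of the mode-$k$ fibers of the tensors in $S_*$. If $V^{[k]}$ is sufficient, then $V\supseteq V_*$. When $r_k\le2$, the only such $V$ are $V_*$ and $\mathbb R^{r_k}$. These are nested, so a smallest sufficient one exists. ∎

### A.2. Proofs of Theorem 3.1 and Corollary 3.1

We work on the path space $\mathbb V^{\mathbb Z}$ and put $Q=P_{\le0}\otimes P_{>0}$.

**Lemma A.2.** *Under Conditions 3.2 and 3.3, $P\sim Q$.*

*Proof.* Equivalence of measures is preserved by taking marginals. By Condition 3.2, stationarity and induction,
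$$P_J\sim P_{J\setminus I}\otimes\gamma^{\otimes I}\quad\text{for every }J\subseteq\mathbb Z\text{ and every finite }I\subseteq J .$$
Take $I=\{1,\dots,n-1\}$, and let $P^{(n)}$ and $Q^{(n)}$ be the marginals of $P$ and $Q$ on $\mathbb Z\setminus I$. The display, with $J=\mathbb Z$ and with $J=\{t>0\}$, gives
$$P\sim P^{(n)}\otimes\gamma^{\otimes I},\qquad Q\sim Q^{(n)}\otimes\gamma^{\otimes I}.$$
The total variation distance between $P^{(n)}$ and $Q^{(n)}$ is $\beta(n)$.

Suppose $Q(A)=0$. Let $A^*$ be the set of configurations outside $I$ whose section of $A$ has positive $\gamma^{\otimes I}$-measure. Then $Q^{(n)}(A^*)=0$, and hence $P^{(n)}(A^*)\le\beta(n)$. The part of $A$ that does not lie over $A^*$ is null for $P^{(n)}\otimes\gamma^{\otimes I}$, and so for $P$. Thus $P(A)\le\beta(n)$ for every $n$, which gives $P(A)=0$. The same argument applies with $P$ and $Q$ interchanged. ∎

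**Lemma A.3.** *If $P\sim Q$, then $\mathcal T^S=\mathcal F_0^S$ for every $S$.*

*Proof.* Let $H=(\mathbf P_S\mathcal X_t)_{t\in\mathbb Z}$ have law $\nu$ under $P$. Let $P^y$ and $Q^y$ be regular conditional laws given $H=y$. For $k\in\mathbb Z$, define
$$R_k=\int P^y_{\le k}\otimes P^y_{>k}\ \nu(dy).$$
Under $P^y_{\le k}\otimes P^y_{>k}$ we still have $H=y$. Hence, for Borel sets $A\in\sigma(H,\mathcal X_t:t\le k)$ and $B\in\sigma(\mathcal X_t:t>k)$,
$$R_k(A\cap B)=\mathbb E\{P(A\mid H)\,P(B\mid H)\}.\tag{A.1}$$

Since $Q$ is a product measure, $Q^y=Q^y_{\le0}\otimes Q^y_{>0}$. By Bayes' formula, $P^y\sim Q^y$ for almost every $y$. Their marginals are then equivalent, so $P^y_{\le0}\otimes P^y_{>0}\sim Q^y\sim P^y$. Integrating over $y$ gives $R_0\sim P$.

Fix $\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ such that $P(D)<\delta$ implies $R_0(D)<\varepsilon$. Each $R_k$ is a shift of $R_0$ and $P$ is shift invariant, so the same $\delta$ works for every $R_k$.

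Let $A\in\mathcal T^S$. Choose $k<0$ and $B\in\sigma(\mathcal X_t:t>k)$ with $P(B\,\triangle\,A^c)<\delta$. The event $A$ has a version in $\sigma(H,\mathcal X_t:t\le k)$, and $P(A\cap B)<\delta$. By (A.1),
$$\mathbb E\{P(A\mid H)\,P(A^c\mid H)\}\le R_k(A\cap B)+\delta<2\varepsilon .$$
As $\varepsilon$ is arbitrary, $A\in\sigma(H)$. We also have $A\in\mathcal F_0$. Both memberships hold modulo $Q$-null sets as well. Under $Q$, the $\sigma$-field $\mathcal F_0$ is independent of $(\mathbf P_S\mathcal X_t)_{t>0}$. Therefore $1_A=Q(A\mid H)=Q(A\mid\mathcal F_0^S)$ almost surely, and $A\in\mathcal F_0^S$. ∎

*Proof of Theorem 3.1.* Statement 1 follows from Lemmas A.1–A.3. It shows that sufficient subspaces are closed under intersection. So there is a smallest one, $S_c$, and $S$ is sufficient exactly when $S\supseteq S_c$.

Let $V_k$ be the span of the mode-$k$ fibers of the tensors in $S_c$. Then $V^{[k]}\supseteq S_c$ if and only if $V\supseteq V_k$, which proves statement 2. Statement 3 follows from $V_1'\otimes\cdots\otimes V_m'=\bigcap_k(V_k')^{[k]}$. ∎

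*Proof of Corollary 3.1.* Given the whole signal and $(\mathcal X_t)_{t\ne0}$, the law of $\mathcal X_0$ is a translate of the law of $\mathcal N_0$. It is therefore equivalent to $\gamma$. Averaging over the signal gives Condition 3.2. Adjoining an independent i.i.d. sequence does not change the $\beta$-mixing coefficients, and applying a function at each time does not increase them. This gives Condition 3.3. ∎

### A.3. Proof of Theorem 3.2

**Step 1: a general construction.** Call a stationary process $(\Lambda_t,\xi_t)$ a *signed sequence* if the label $\Lambda_t$ takes values in a standard Borel space and the following hold.

- (S1) The $\xi_t$ are i.i.d. fair signs.
- (S2) $\Lambda_t$ is independent of $(\Lambda_s,\xi_s)_{s<t}$.
- (S3) $\xi_t\xi_{t-1}$ is a function of $(\Lambda_s)_{s\le t}$.
- (S4) Replacing every $\xi_t$ by $-\xi_t$ preserves the joint law.

By (S2), the labels are i.i.d. By (S4), each single $\xi_t$ is independent of the whole label sequence.

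Take $L$ independent copies $(\Lambda_{l,t},\xi_{l,t})$ of a signed sequence. Independently of them and of each other, take i.i.d. uniform variables $\eta_t$ and i.i.d. standard Gaussian tensors $\mathcal G_t$ in $\mathcal U^\perp$.

The law of $(\Lambda_{1,t},\dots,\Lambda_{L,t},\eta_t)$ has no atoms. Every atomless probability measure on a standard Borel space is Borel isomorphic to Lebesgue measure on $[0,1]$ (Kechris, 1995, Theorem 17.41). Hence there is an almost surely invertible Borel map $\psi$ such that $Y_t=\psi(\Lambda_{1,t},\dots,\Lambda_{L,t},\eta_t)$ is standard normal. Put
$$\mathcal E_t=Y_t\,\mathcal U+\mathcal G_t,\qquad Z_{l,t}=\xi_{l,t-1},$$
and define $\mathcal X_t$ by (2). Then $\mathcal E_t$ has law $\gamma$, and by (S2) it is independent of all variables with earlier time index. Also, $\langle\mathcal U,\mathcal X_t\rangle=Y_t$ determines all labels at time $t$.

**Step 2: the sufficient subspaces.** Suppose that (3) holds. Fix $l$ and let $b=\mathbf P_S\mathcal B_l$. Then $b\perp\mathcal U$ and $\langle b,\mathcal B_l\rangle=\|b\|^2>0$. The variables
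$$\xi_{l,t-1}\langle b,\mathcal X_t\rangle=\|b\|^2+\sum_{j\ne l}\xi_{l,t-1}\xi_{j,t-1}\langle b,\mathcal B_j\rangle+\xi_{l,t-1}\langle b,\mathcal G_t\rangle$$
are i.i.d. with mean $\|b\|^2$. By the strong law,
$$\frac1n\sum_{t=1-n}^0(\xi_{l,0}\xi_{l,t-1})\langle b,\mathcal X_t\rangle\to\xi_{l,0}\|b\|^2\quad\text{a.s.}$$
By (S3) and $\mathcal U\in S$, the left side is $\mathcal F_0^S$-measurable. Hence so is $\xi_{l,0}$.

Taking $S=\mathbb V$ proves statement 1. It also shows that, given $\mathcal F_0$, the law of $\mathcal X_1$ is Gaussian with identity covariance and mean
$$\mu=\sum_l\xi_{l,0}\mathcal B_l .$$
Thus Condition 3.1 holds, and (3) implies sufficiency. Sufficiency in turn implies mean sufficiency.

Now suppose that $S$ is mean sufficient, so that $\mu=h\{(\mathbf P_S\mathcal X_t)_{t\le0}\}$ a.s. for some $h$. Assume that $\mathbf P_S\mathcal B_l=0$ for some $l$. Reversing all signs in the $l$-th copy preserves the law and leaves the argument of $h$ unchanged. It changes $\mu$ by $-2\xi_{l,0}\mathcal B_l\ne0$, which is a contradiction.

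Assume next that $\mathcal U\notin S$. For every $n$ we have $\xi_{l,0}=\xi_{l,-n}\cdot(\xi_{l,-n}\xi_{l,0})$. The first factor is $\mathcal F_{-n}$-measurable and the second is $\mathcal F_0^{\mathrm{span}(\mathcal U)}$-measurable. So $\mu$ is measurable with respect to $\mathcal T^{\mathrm{span}(\mathcal U)}$, as well as $\mathcal T^S$. Since $S\cap\mathrm{span}(\mathcal U)=\{0\}$, Lemma A.1 shows that $\mu$ is measurable with respect to the tail.

The tail is trivial for both series, by Steps 3 and 6, where for the second series we may assume $\delta_n\to0$. Thus $\mu$ is constant. This contradicts $\mathbb E\mu=0$ and $\mathbb E\|\mu\|^2=\sum_l\|\mathcal B_l\|^2>0$. Hence mean sufficiency implies (3).

Finally, $(\xi_{l,0})_{l\le L}$ is independent of $(Y_t)_{t\le0}$, and $\mathcal E_1$ is independent of both. So $\mathcal X_1$ is independent of $(Y_t)_{t\le0}$. This completes statement 2.

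**Step 3: the first series.** Let $\xi_t$ be i.i.d. fair signs and $\Lambda_t=\xi_t\xi_{t-1}$. Properties (S1)–(S4) are immediate. The tensor $\mathcal X_t$ is a function of $(\xi_{l,t-1},\xi_{l,t})_{l\le L}$, $\eta_t$ and $\mathcal G_t$, so the series is 1-dependent. This proves statement 3.

**Step 4: the second signed sequence.** Choose positive integers $d_1\le d_2\le\cdots$ with $2^{-d_j/2}\le\delta_{j+1}$. For $t\in\mathbb Z$ and $j\ge1$, take the following mutually independent variables:

- a level $N_t$, uniform on $(0,1)$;
- a fair sign $\xi_t$;
- a key $(\kappa_{t,j},u_{t,j})$, uniform on $\{-1,1\}\times\{0,1\}^{d_j}$;
- a query $v_{t,j}$, uniform on $\{0,1\}^{d_j}$.

Let $W_t$ collect the level and all the keys and queries at time $t$. The *parent* of $t$ is
$$\pi(t)=\max\{s<t:N_s>N_t\},$$
which is finite almost surely. With $s=\pi(t)$ and $j=t-s$, define
$$\epsilon_t=\xi_t\,\xi_s\,\kappa_{s,j}\,(-1)^{u_{s,j}\cdot v_{t,j}},\qquad\Lambda_t=(W_t,\epsilon_t).\tag{A.2}$$

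Properties (S1) and (S4) are clear. Given $W_t$ and $(W_s,\xi_s)_{s<t}$, the variable $\xi_t$ is a fair sign, and therefore so is $\epsilon_t$. This gives (S2).

By (A.2), $\xi_t\xi_{\pi(t)}$ is a function of $(\Lambda_s)_{s\le t}$. The chain $t-1,\pi(t-1),\pi(\pi(t-1)),\dots$ consists of all $s\le t-1$ with $N_s=\max(N_s,\dots,N_{t-1})$. It therefore contains $\pi(t)$. Multiplying along this chain shows that $\xi_{t-1}\xi_{\pi(t)}$ is also a function of $(\Lambda_s)_{s\le t}$. This gives (S3).

**Step 5: Condition 3.2.** By (S3), the whole sequence $\xi$ is a function of the label sequence $\Lambda$ and $\xi_{-1}$, and these two are independent. Let $\Lambda'$ be $\Lambda$ with $\Lambda_0$ replaced by an independent copy. Define $\xi'$ by applying the same function to $(\Lambda',\xi_{-1})$. Then $(\Lambda',\xi')$ has the same law as $(\Lambda,\xi)$, and $\xi'_t=\xi_t$ for $t<0$.

Let $\tau$ be the first $t>0$ with $N_t>\max(N_0,N_0')$. It is finite almost surely. In both versions, all levels at times in $[0,\tau)$ are smaller than $N_\tau$. So each $t\ge\tau$ has the same parent in both versions, and this parent lies outside $[0,\tau)$. By (A.2) and induction on $t$, we get $\xi'_t=\xi_t$ for all $t\ge\tau$. Thus only finitely many signs change.

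Do this in each of the $L$ copies, and also resample $\eta_0$ and $\mathcal G_0$. The resulting series $\mathcal X'$ has law $P$, and its innovations satisfy $\mathcal E_t'=\mathcal E_t$ for $t\ne0$. Define
$$\widetilde{\mathcal X}_0=\mathcal E_0',\qquad\widetilde{\mathcal X}_t=\mathcal X_t\quad(t\ne0).$$
Since $\mathcal E_0'$ is independent of $\mathcal X$, the law of $\widetilde{\mathcal X}$ is $P_{\mathbb Z\setminus\{0\}}\otimes\gamma$.

Condition on both versions of the labels, the signs and the $\eta_t$. Then $\mathcal X'$ and $\widetilde{\mathcal X}$ are each a fixed sequence plus i.i.d. standard Gaussian noise in $\mathcal U^\perp$. The two fixed sequences differ at finitely many times, and the differences lie in $\mathcal U^\perp$. So the conditional laws are equivalent, and hence so are the unconditional laws. This is Condition 3.2.

**Step 6: $\rho$-mixing.** We first bound the maximal correlation across one edge. Let $(\kappa,u,v)$ be uniform on $\{-1,1\}\times\{0,1\}^d\times\{0,1\}^d$, and put
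$$a=(\kappa,u),\qquad b=\big(v,\ \kappa(-1)^{u\cdot v}\big).$$
Then $b$ is uniform. Write any function of $b$ as $g(v,z)=g_0(v)+zg_1(v)$. We have
$$\mathbb E\{g(b)\mid a\}=\mathbb Eg_0(v)+\kappa\,\widehat g_1(u),\qquad\widehat g_1(w)=\mathbb E\{g_1(v)(-1)^{w\cdot v}\}.$$
By Parseval's identity, $\mathbb E\,\widehat g_1(u)^2=2^{-d}\,\mathbb Eg_1(v)^2\le2^{-d}\,\mathrm{var}\,g(b)$. Therefore
$$\rho\{\sigma(a),\sigma(b)\}\le2^{-d/2}.\tag{A.3}$$

Now fix $n\ge1$, and for one signed sequence let
$$\mathcal A=\sigma(W_s,\xi_s:s\le0),\qquad\mathcal A_n'=\sigma(W_t,\xi_t,\epsilon_t:t\ge n).$$
Note that $\epsilon_s$ is $\mathcal A$-measurable for $s\le0$. Let $R=\{t\ge n:\pi(t)\le0\}$. This set depends only on $(N_t)_{t\ge1}$.

Condition on all the levels $N=(N_t)_{t\in\mathbb Z}$. For $t\in R$, with $s=\pi(t)$ and $j=t-s\ge n$, put
$$a_t=(\xi_s\kappa_{s,j},\ u_{s,j}),\qquad b_t=(v_{t,j},\ \xi_t\epsilon_t).$$
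By (A.2), the pair $(a_t,b_t)$ has the form in (A.3) with $d=d_j\ge d_n$. Different $t\in R$ use different keys and different queries.

Let $a^\circ$ collect all signs $\xi_s$, keys and queries at times $s\le0$, except the keys just used. Let $b^\circ$ collect all signs $\xi_t$, keys and queries at times $t\ge1$, except the queries just used. The products $\xi_s\kappa_{s,j}$ are i.i.d. fair signs independent of the sequence $\xi$. Hence, given $N$, the variables $a^\circ$, $b^\circ$ and the pairs $(a_t,b_t)$, $t\in R$, are mutually independent.

Given $N$, the $\sigma$-field $\mathcal A$ is generated by $a^\circ$ and $(a_t)_{t\in R}$, while $\mathcal A_n'$ is contained in the one generated by $b^\circ$ and $(b_t)_{t\in R}$. Let $f$ and $g$ be square integrable and measurable with respect to $\mathcal A$ and $\mathcal A_n'$, respectively. Lemma 2.1 and (A.3) give
$$|\mathrm{cov}(f,g\mid N)|\le2^{-d_n/2}\{\mathrm{var}(f\mid N)\,\mathrm{var}(g\mid N)\}^{1/2}.$$

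It remains to remove the conditioning. Clearly $\mathbb E(f\mid N)$ depends only on $(N_s)_{s\le0}$. Given $N$, the signs $\epsilon_t$, $t\in R$, are i.i.d. fair and independent of $(W_t,\xi_t)_{t\ge1}$, because each contains its own factor $\kappa_{s,j}$. Every other $\epsilon_t$ with $t\ge n$ is a function of $(W_t,\xi_t)_{t\ge1}$. Therefore $\mathbb E(g\mid N)$ depends only on $(N_t)_{t\ge1}$, and the two conditional expectations are independent. By the Cauchy–Schwarz inequality,
$$|\mathrm{cov}(f,g)|=|\mathbb E\,\mathrm{cov}(f,g\mid N)|\le2^{-d_n/2}\{\mathrm{var}(f)\,\mathrm{var}(g)\}^{1/2}.$$

Finally, $\mathcal X_t$ is a function of $(\Lambda_{l,t},\xi_{l,t-1})_{l\le L}$, $\eta_t$ and $\mathcal G_t$. Apply Lemma 2.1 to the $L$ independent copies and the i.i.d. sequence $(\eta_t,\mathcal G_t)$. This gives $\rho(n)\le2^{-d_{n-1}/2}\le\delta_n$ for $n\ge2$, and proves statement 4. ∎

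### A.4. Proof of Corollary 4.1

Let $\mathcal U=e_1\otimes\cdots\otimes e_1$, and let $\mathcal U^{(k)}$ be the same tensor with $e_2$ in position $k$. Apply Theorem 3.2 with one tensor
$$\mathcal B_J=\theta\sum_{k\in J}\mathcal U^{(k)}$$
for each subset $J\notin\Delta$. Every such $J$ has at least two elements.

If $V^{[k]}$ is sufficient or mean sufficient, then it contains $\mathcal U$, so $e_1\in V$. Next, for $I\subseteq\{1,\dots,m\}$, let $S_I=\bigcap_{k\in I}\mathrm{span}(e_1)^{[k]}$. Then $\mathcal U\in S_I$ and
$$\mathbf P_{S_I}\mathcal B_J=\theta\sum_{k\in J\setminus I}\mathcal U^{(k)},$$
which vanishes exactly when $J\subseteq I$. By (3), $S_I$ is sufficient if and only if every subset of $I$ lies in $\Delta$, that is, if and only if $I\in\Delta$. Singletons lie in $\Delta$, so statements 1 and 2 follow.

Reducing all modes leaves $\mathrm{span}(\mathcal U)$, so statement 3 is part of Theorem 3.2. The ratio in statement 4 equals
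$$\frac{\sum_J\|\mathcal B_J\|^2}{\sum_J\|\mathcal B_J\|^2+r_1\cdots r_m},$$
which tends to one as $\theta\to\infty$. ∎
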